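\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\se}{\widehat{\operatorname{se}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\iv}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{\bf Regression inference in two-stage experiments is valid\\ in finite samples, up to a bounded number of households}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage experiments are usually analyzed with a regression, a robust standard error, and a Normal critical value. The justification is asymptotic, and it rests on conditions on unobserved potential outcomes that the data cannot confirm. We give a finite-sample justification that needs no such conditions. Our main result is that, with probability at least $1-\alpha$, the usual confidence limit is correct on some subsample that omits at most $k$ households. Here $k$ is of order $d+\log(1/\alpha)$ for a regression with $d$ covariates, and does not depend on the number of households, their weights, or their outcomes. There is no remainder term and the critical value is unchanged. In particular, a test that stays significant whichever $k$ households are deleted has at most its nominal size. Covariates, if used, must have small leverage. We then show that both terms in $k$ are necessary, as is the power of the sample size in the leverage condition. Finally, we quantify the role of stratified interference: it keeps $k$ bounded in large households, where $k$ must otherwise grow exponentially with household size.
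\end{abstract}

\section{Introduction}

In a two-stage experiment, households are first assigned to treatment or control, and individuals are then randomized within households (Hudgens and Halloran, 2008). Basse and Feller (2018) show that the randomization-based estimates of primary and spillover effects, and their conservative variances, can be read off an ordinary regression, with equal weight on households or on individuals. These statements are exact. The final step, from a standard error to a confidence interval, is not. It appeals to a central limit theorem (Liu and Hudgens, 2014), and the authors caution that the approximation may be poor with few households. They also note that they have no guarantee for classical regression adjustment.

The conditions for that last step are now well understood. Lin (2013), Li and Ding (2017), Lei and Ding (2021), and Su and Ding (2021) give limit theorems for regression estimates, and Shi and Ding (2022) give Berry--Esseen bounds. All of them restrict, or depend on, moments of potential outcomes that are partly unobserved. When a few units dominate, the available coverage guarantees are far below nominal (Chen et al., 2026). Nonasymptotic intervals exist, but they require bounded outcomes and replace the regression interval with a different one (Tchetgen Tchetgen and VanderWeele, 2012; Rigdon and Hudgens, 2015; Sandoval et al., 2026; Freidling, 2026). This leaves a basic question: what does randomization alone guarantee for the interval that researchers actually report?

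We answer this question in three parts. First, we show that the entire error of the Normal approximation can be charged to a bounded number of households. With at least the nominal probability, one can delete $k=O\{d+\log(1/\alpha)\}$ households so that the usual confidence limit, recomputed without them, is correct for the households that remain. This one statement absorbs skewness, discreteness, heavy tails, unequal sizes, estimation of the variance, and the regression bias identified by Freedman (2008). It is new even for an individually randomized experiment with no treatment effect.

Second, we show that the result has the right form. The number $k$ must grow with both $\log(1/\alpha)$ and $d$. The conclusion can also fail if the maximum leverage is of larger polynomial order than $N^{-1/2}$, where $N$ is the number of households.

Lastly, we address the closing question of Basse and Feller (2018), which asks about relaxing stratified interference. In small households, our guarantee does not use that assumption. In large households, it makes the difference between deleting a bounded number of households and deleting exponentially many.

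Deleting a few observations is a familiar robustness check (Broderick et al., 2020; Ke and Avella Medina, 2026). Young (2019) found both that robust tests in published experiments reject too often and that many rejections vanish when one cluster is removed. Our theorem links these two phenomena: rejections in excess of the nominal level must be of the fragile kind. The closest technical precedent we know is Oliveira et al. (2025), who study independent, identically distributed data. They show that trimming about $\log(1/\alpha)$ points gives sub-Gaussian bounds with larger constants and, under a higher moment condition, a Normal approximation with small relative error. Caughey et al. (2023) also obtain exact inference by setting aside extreme effects, for quantiles of effects rather than averages.

Sections~\ref{s:setup}--\ref{s:est} describe the design, the estimands, and the regression. Section~\ref{s:inf} states the main result, Section~\ref{s:lower} gives the lower bounds, and Section~\ref{s:disc} concludes. All proofs are in the supplementary materials.

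\subsection{Motivating example: Student absenteeism}

The attendance study in Basse and Feller (2018) has 3,876 households of two to seven students. About two-thirds of the households were treated, and one student in each was the subject of the mailings. Absences have a long right tail, and weighting individuals equally multiplies each household's outcome by its size.

The usual interval can fail here in two ways. The Normal approximation may be inaccurate, even if the mailings do nothing. Alternatively, the experiment may miss some extreme effects. If three students in different two-student households would respond very strongly, there is a chance of about $0.3$ that none of them is selected. The second problem cannot be solved without assumptions (Bahadur and Savage, 1956), so any guarantee must allow a few households to be set aside. We show that an allowance of the same order also solves the first problem completely.

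\section{Setup and assumptions}\label{s:setup}

There are $N$ households, and household $i$ has $n_i$ members. The first stage assigns $N_1$ households to treatment ($H_i=1$) by complete randomization. Write $p_1=N_1/N$ and $p_0=1-p_1$. Given the first stage, the within-household assignments $Z_i$ are independent, and the law of $Z_i$ depends only on $H_i$. Potential outcomes are fixed, and all probabilities refer to the randomization.

\begin{assumption}[Partial interference]\label{a:pi}
The outcomes in household $i$ depend only on $(H_i,Z_i)$.
\end{assumption}

Each household contributes a summary $\overline Y_i$ of its observed outcomes. For the primary effect, this is the average over treated members if $H_i=1$ and over all members if $H_i=0$. For the spillover effect, it is the average over untreated members.

\begin{assumption}[Design]\label{a:design}
For some $\rho\in(0,1/2]$ we have $p_0,p_1\ge\rho$. For each household $i$ and arm $h$, at least one of the following holds given $H_i=h$.
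\begin{enumerate}
\item[(a)] Every possible value of $Z_i$ has probability at least $\rho$.
\item[(b)] A simple random sample of members is treated, with treated fraction in $[\rho,1-\rho]$. Each outcome depends only on the member's own treatment and the number treated (stratified interference), and $\overline Y_i$ is a fixed linear combination of the treated and untreated averages.
\end{enumerate}
\end{assumption}

Case (a) allows arbitrary interference within households. It covers the attendance study, with $\rho=1/7$. It also covers cluster-randomized trials with any cluster sizes, since these have no second stage. Case (b) covers saturation designs with households of any size. Neither case restricts the magnitude or the tails of the outcomes.

\section{Estimands}\label{s:estimands}

Fix weights $v_i>0$. The choice $v_i=1$ weights households equally, and $v_i=n_i$ weights individuals equally. Define the transformed outcome $Y_i=v_i\overline Y_i$, and let
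\[
\mu_i(h)=\E(Y_i\mid H_i=h),\qquad \tau_i=\mu_i(1)-\mu_i(0).
\]

\begin{definition}[Effect on a set of households]
For a nonempty $I\subseteq\{1,\dots,N\}$, let
\[
\tau(I)=\frac{T(I)}{v(I)},\qquad T(I)=\sum_{i\in I}\tau_i,\qquad v(I)=\sum_{i\in I}v_i .
\]
Let $\cI_k$ be the collection of nonempty sets that omit at most $k$ households. Let $\tau_k^-$ and $\tau_k^+$ be the minimum and maximum of $\tau(I)$ over $\cI_k$.
\end{definition}

When $I$ contains every household, $\tau(I)$ is the two-stage weighted estimand $\tau$ of Basse and Feller (2018). Each $\tau(I)$ is the same estimand for a subpopulation. If the household effects $\tau_i/v_i$ are all equal, then $\tau_k^-=\tau=\tau_k^+$.

\section{Regression-based estimation}\label{s:est}

Let $x_i\in\mathbb R^d$ be fixed household-level covariates of full rank, whose span contains the constant. Their maximum leverage is
\[
\kappa=\max_i\; x_i^\top\Big(\sum_{j=1}^N x_jx_j^\top\Big)^{-1}x_i .
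\]
Given $I$, regress $Y_i$ on $x_i$ by ordinary least squares within each arm $I_h=\{i\in I:H_i=h\}$. Call the coefficients $\widehat\beta_h$ and the residuals $\widehat e_i$. Define
\[
\widehat T(I)=\sum_{i\in I}x_i^\top(\widehat\beta_1-\widehat\beta_0),\qquad
\widehat S(I)^2=\sum_{i\in I}w_i^2\widehat e_i^{\,2},\qquad
w_i=x_i^\top\Big(\sum_{j\in I_{H_i}}x_jx_j^\top\Big)^{-1}\sum_{j\in I}x_j .
\]
The estimate and its standard error are $\widehat\tau(I)=\widehat T(I)/v(I)$ and $\se(I)=\widehat S(I)/v(I)$. If either regression is rank deficient, we take the confidence limits to be infinite.

This is the interacted regression of Lin (2013), applied to the transformed outcomes, with the HC0 standard error. Theorem~\ref{t:main} holds a fortiori for the larger HC1, HC2, and HC3 standard errors. With $d=1$ and HC2, we recover exactly the unbiased estimator and the variance estimator of Basse and Feller (2018). With indicators for strata of household size, we recover their post-stratified estimator. Like them, we transform the outcome and do not use weighted least squares.

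\section{Inference}\label{s:inf}

\subsection{Finite-sample validity}

Let $\Phi$ be the standard Normal distribution function.

\begin{theorem}[Validity up to $k$ households]\label{t:main}
For each $\rho$ there is a constant $C_\rho$ with the following property. Suppose Assumptions~\ref{a:pi} and~\ref{a:design} hold. Let $z\ge1$, let $k\ge C_\rho(d+z^2)$ be an integer, and suppose that either $d=1$ or
\begin{equation}\label{e:lev}
\kappa\le\frac{z}{(k+\log N)\sqrt N}.
\end{equation}
Then, for all weights and all potential outcomes,
\begin{equation}\label{e:main}
\P\Big\{\widehat\tau(I)-z\,\se(I)>\tau(I)\ \text{ for every } I\in\cI_k\Big\}\le 1-\Phi(z).
\end{equation}
The same bound holds for the event that $\widehat\tau(I)+z\,\se(I)<\tau(I)$ for every $I\in\cI_k$.
\end{theorem}

For $k=0$, inequality \eqref{e:main} is the claim that the central limit theorem makes approximately and under conditions. The theorem says that it holds exactly once $k$ is of order $d+z^2$. At level $\alpha=1-\Phi(z)$, this order is $d+\log(1/\alpha)$. Condition \eqref{e:lev} involves only observed covariates. For post-stratification, $1/\kappa$ is the size of the smallest stratum, so the condition asks that rare household sizes be pooled.

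To turn the theorem into a procedure, take the outermost limits over all deletions:
\[
\widehat\tau_k^-=\min_{I\in\cI_k}\{\widehat\tau(I)-z\,\se(I)\},\qquad
\widehat\tau_k^+=\max_{I\in\cI_k}\{\widehat\tau(I)+z\,\se(I)\}.
\]

\begin{corollary}\label{c:main}
Under the conditions of Theorem~\ref{t:main}, with $\alpha=1-\Phi(z)$:
\begin{enumerate}
\item[(i)] With probability at least $1-2\alpha$, the interval $[\widehat\tau_k^-,\widehat\tau_k^+]$ meets $[\tau_k^-,\tau_k^+]$. If household effects are equal, it covers $\tau$ with that probability.
\item[(ii)] The test that rejects when $\widehat\tau_k^->0$ has size at most $\alpha$ under the hypothesis $\tau_k^+\le0$, which includes the hypothesis of no effect.
\item[(iii)] Under that hypothesis, the usual test rejects with probability at most $\alpha+\P(\widehat\tau_0^->0\ge\widehat\tau_k^-)$.
\end{enumerate}
\end{corollary}

Each part is immediate from \eqref{e:main}. The last term in (iii) is the probability of a significant result that some deletion of at most $k$ households overturns.

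The idea of the proof is as follows. Set aside the $k$ most variable households, and let $b$ be the largest standard deviation among the rest. On the scale of the total $\widehat T$, all departures from Normality then amount to a shift of order $b(d+z^2)$. At least half of the households set aside have standard deviation of order $b$ or more. Restoring those whose realized errors are negative gives a shift of order $bk$ in the opposite direction. The unknown scale $b$ cancels, which is why no moment condition appears.

\subsection{The cost of deletion}

In regular problems, deletion does not change the interval to first order. We state this for the unadjusted estimator; the upper limit is symmetric.

\begin{proposition}[Cost of deletion]\label{p:cost}
Let $d=1$, use HC0 or HC2, and scale the weights to sum to $N$. Write $v_{\max}=\max_i v_i$ and $R=\max_i|Y_i|$. If $p_0,p_1\ge\rho$, $1\le z^2\le k\le\rho N/4$, and $kv_{\max}\le N/2$, then
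\[
0\le\widehat\tau_0^--\widehat\tau_k^-\le C\,\frac kN\big(R+v_{\max}|\widehat\tau_0^-|\big),
\]
where $C$ depends only on $\rho$.
\end{proposition}

For bounded outcomes and weights, the limits therefore move by $O(1/N)$, while the standard error is typically of order $N^{-1/2}$.

\section{How many households must be deleted?}\label{s:lower}

\subsection{The role of stratified interference}

The first lower bound applies to every procedure. It is the argument of Bahadur and Savage (1956), adapted to two stages.

\begin{proposition}[Dependence on the level and the design]\label{p:bs}
Suppose each treated household has $m\ge2$ equally likely assignments, and interference within households is unrestricted. Let $k<N$. If a finite-valued lower confidence limit is at most $\tau_k^+$ with probability at least $1-\alpha$ for all potential outcomes, then
\[
k+1\ge (m-1)\log(1/\alpha)/p_1 .
\]
\end{proposition}

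For a fixed design and fixed $d$, the ordinary regression therefore needs no more deletions, up to a constant factor, than the best possible procedure.

Now consider households of even size $n$, with half the members treated in each treated household and none in control households. Under stratified interference, Theorem~\ref{t:main} applies with a $k$ that does not depend on $n$. Without it, $m=\binom{n}{n/2}$, and every procedure needs $k$ exponential in $n$, or else $k\ge N$. The assumption is not needed for the unbiasedness of the unadjusted estimator. It matters for whether finite-sample inference is possible in large households.

\subsection{Covariate adjustment}

The next result shows that the two ways in which covariates enter Theorem~\ref{t:main} are both needed.

\begin{proposition}[Dependence on the covariates]\label{p:cov}
Fix $z\ge1$, and use HC0 or HC2. There are cluster-randomized experiments, with $\rho=1/3$ and arbitrarily large $N$, of each of the following kinds.
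\begin{enumerate}
\item[(a)] There is no treatment effect, $d\asymp N^{1/5}$, and \eqref{e:lev} holds for $k=\lceil C_\rho(d+z^2)\rceil$. Yet \eqref{e:main} fails for every $k\le d/20$.
\item[(b)] For any given $k$ and any $\gamma\in(0,1/2)$, we have $d=2$ and $\kappa\asymp N^{-\gamma}$, and \eqref{e:main} fails.
\end{enumerate}
\end{proposition}

Part (a) reflects the bias of regression adjustment, which can be as large as the influence of order $d$ households. By part (b), the exponent $1/2$ in \eqref{e:lev} cannot be lowered.

\section{Discussion}\label{s:disc}

We have shown that randomization alone justifies the usual regression interval in a two-stage experiment, provided that a bounded number of households may be set aside. This gives a familiar robustness check an inferential meaning. A finding that survives enough deletions does not depend on a Normal approximation at all.

Several questions remain. First, we determine the order of $k$ but do not compute $C_\rho$, and the value implied by our proof would be too large for practice. Finding the smallest valid $k$ at conventional levels, and its exact dependence on $\rho$, is the main open problem. Second, \eqref{e:lev} allows $d$ to grow only as fast as $N^{1/4}$, and we do not know whether this is necessary. Third, computing $\widehat\tau_k^-$ is a combinatorial problem. Any lower bound on it inherits the guarantee, but a heuristic search for influential households does not. Finally, it would be useful to know whether a similar result holds when interference crosses household boundaries.

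\appendix
\section*{Supplementary materials}

Throughout, $c$ and $C$ are positive constants that depend only on $\rho$ and may change from line to line. Numbered constants are fixed, and $C_1,C_2,C_3\ge1$. We write $\bar\Phi=1-\Phi$ and let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm. We use standard facts about this norm and about nets from Vershynin (2018, Chapters 2 and 4). The symbols $F_i$ and $f_i$ always denote functions of $(H_i,Z_i)$.

\section{Two lemmas}

\begin{lemma}\label{l:mgf}
$\E\exp(\sum_iF_i)\le\prod_i\{\E\exp(2F_i)\}^{1/2}$.
\end{lemma}

\begin{proof}
Let $g_i(h)=\E(e^{2F_i}\mid H_i=h)$ and $\mathcal A=\{i:g_i(1)\ge g_i(0)\}$. By Cauchy--Schwarz and conditional independence, the square of the left side is at most
\[
\E\prod_{i\in\mathcal A}g_i(H_i)\cdot\E\prod_{i\notin\mathcal A}g_i(H_i).
\]
The $H_i$ are negatively associated (Joag-Dev and Proschan, 1983). In each product the factors are nonnegative and monotone in the same direction, so the expectation of the product is at most the product of the expectations.
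\end{proof}

We use the second stage only through the bound
\begin{equation}\label{e:sg}
\E\big[e^{\lambda\{Y_i-\mu_i(h)\}}\mid H_i=h\big]\le\exp\{\lambda^2s^2/(2\rho)\},\qquad s^2=\Var(Y_i\mid H_i=h),\quad\lambda\in\mathbb R.
\end{equation}
In case (a) of Assumption~\ref{a:design}, $|Y_i-\mu_i(h)|\le s/\sqrt\rho$, and \eqref{e:sg} is Hoeffding's lemma. In case (b), with treated fraction $f$, we can write $Y_i-\mu_i(h)=\sum_j(Z_{ij}-f)a_j$ with $\sum_ja_j=0$. Then $s^2\ge f(1-f)\sum_ja_j^2\ge\rho\sum_ja_j^2/2$. Lemma~\ref{l:mgf}, applied within the household, and Hoeffding's lemma bound the left side of \eqref{e:sg} by $\exp(\lambda^2\sum_ja_j^2/4)$.

The next lemma expresses the error of the Normal approximation as a shift, in the spirit of Tusn\'ady's inequality. It uses the following result (D\"oring et al., 2022, Theorems 2.1 and 2.4, after Rudzkis, Saulis, and Statulevi\v cius). Suppose $X$ has mean zero and variance one, and its $j$th cumulant is at most $(j-2)!/\Delta^{j-2}$ in absolute value for all $j\ge3$. Then, with absolute constants,
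\begin{equation}\label{e:cramer}
\P(X\ge y)\le\bar\Phi(y)e^{Cy^3/\Delta}\quad(1\le y\le c\Delta),\qquad
\sup_y|\P(X\le y)-\Phi(y)|\le C/\Delta .
\end{equation}
Obtaining such cumulant bounds from a zero-free generating function is a standard device, reviewed in the same survey.

\begin{lemma}\label{l:normal}
Let $p_0,p_1\ge\rho/2$ and $F=\sum_iF_i$. Suppose $\|F_i\|_{\psi_2}\le Cs_i$, where $\max_is_i\le b$ and $\sum_is_i^2\le\sigma^2$, and suppose $\varsigma^2=\Var F\ge c\sigma^2>0$. Then
\begin{enumerate}
\item[(a)] $\P(F-\E F>x\varsigma+Cbx^2)\le\bar\Phi(x)$ for all $x\ge1$;
\item[(b)] $\sup_y|\P(F-\E F\le y\varsigma)-\Phi(y)|\le Cb/\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Center each $F_i$. Lemma~\ref{l:mgf} gives $|\E e^{\lambda F}|\le e^{C|\lambda|^2\sigma^2}$ for complex $\lambda$, and hence $\varsigma\asymp\sigma$. For $|\lambda|\le c/b$, each $M_{ih}=\E(e^{\lambda F_i}\mid H_i=h)$ is within $1/4$ of one. So $\zeta_i=M_{i1}/M_{i0}$ has positive real part. Moreover,
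\[
\E e^{\lambda F}=\binom N{N_1}^{-1}\Big(\prod_iM_{i0}\Big)\,e_{N_1}(\zeta_1,\dots,\zeta_N),
\]
where $e_{N_1}$ is the elementary symmetric polynomial. Up to a factorial, the last factor is a derivative at $t=0$ of $\prod_i(t+\zeta_i)$. All roots of this polynomial lie in the open left half-plane, so the factor is nonzero by the Gauss--Lucas theorem.

Thus $K(\lambda)=\log\E e^{\lambda F}$ is analytic on the disc, with $K(0)=0$ and real part at most $C\sigma^2/b^2$. The Borel--Carath\'eodory inequality gives $|K^{(j)}(0)|\le Cj!\,\sigma^2(Cb)^{j-2}$. Hence \eqref{e:cramer} applies to $F/\varsigma$ with $\Delta=c\sigma/b$, which proves (b).

For (a), put $y=x+Ax^2/\Delta$ for a constant $A$. Then $\bar\Phi(y)\le\bar\Phi(x)e^{-x(y-x)}=\bar\Phi(x)e^{-Ax^3/\Delta}$. Take $A$ to be eight times the constant in the exponent of \eqref{e:cramer}. If $x\le c'\Delta$ for a small enough $c'$, then $y\le2x\le c\Delta$, and so $\P(F\ge y\varsigma)\le\bar\Phi(x)$. If $x>c'\Delta$, then $bx^2\ge c\sigma x$. In that case the Chernoff bound gives $\P(F>Cbx^2)\le e^{-3x^2}\le\bar\Phi(x)$ for large enough $C$.
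\end{proof}

\section{Proof of Theorem~\ref{t:main}}

The second claim follows from the first by negating the outcomes. Put $\ell=d+z^2$ and $\ell_N=\ell+\log N$. We first prove \eqref{e:main} under \eqref{e:lev} and $k\ge C_0\ell$. The constant $C_0$ is large and is chosen last; no other constant depends on it.

A change of basis gives $\sum_ix_ix_i^\top=\Id$ and $\|x_i\|^2\le\kappa$. Define $\eta^2=\kappa(k+\log N)$. Since $\kappa\ge1/N$, condition \eqref{e:lev} gives $k\le z\sqrt N$, and so $\sqrt N\ge C_0z$. Using also $\log N\le4N^{1/4}$, we obtain
\begin{equation}\label{e:small}
\kappa k^2\le z^2,\qquad
\kappa\ell_N\le\eta^2\le\frac z{\sqrt N}\le\frac1{C_0},\qquad
\ell_N\eta^2\le\frac{5z^2}{\sqrt{C_0}},\qquad
N\ge\frac1\kappa\ge C_0(k+\log N).
\end{equation}

\subsection{Choosing the households}

Define
\[
\epsilon_i=\frac{H_i-p_1}{p_0p_1},\qquad
\nu_i=p_0\mu_i(1)+p_1\mu_i(0),\qquad
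u_i=\epsilon_i\{Y_i-\mu_i(H_i)\}.
\]
Then $\epsilon_i$ equals $1/p_1$ or $-1/p_0$, and $\epsilon_iY_i=\tau_i+\epsilon_i\nu_i+u_i$.

Let $k'=\lfloor k/2\rfloor$, and let $B_1$ contain the $k'$ households with the largest $\E u_i^2$. Choose a disjoint set $B_2$ of size $k'$ and a vector $\beta$ to minimize, jointly,
\[
\sum_{i\notin B_1\cup B_2}(\nu_i-x_i^\top\beta)^2 .
\]
This is least trimmed squares (Rousseeuw, 1984), applied to potential outcomes. Call $J=(B_1\cup B_2)^c$ the core; it is not random. Put $r_i=\nu_i-x_i^\top\beta$. By optimality, $|r_j|\ge\max_{i\in J}|r_i|$ for all $j\in B_2$. Let $\vartheta$ be a least squares coefficient of $\tau_i$ on $x_i$ over $J$, and put $t_i=\tau_i-x_i^\top\vartheta$. The normal equations give
\begin{equation}\label{e:orth}
\sum_{i\in J}x_ir_i=\sum_{i\in J}x_it_i=0 .
\end{equation}
With $\beta_1=\beta+p_1\vartheta$ and $\beta_0=\beta-p_0\vartheta$, define
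\[
\xi_i=\epsilon_i(Y_i-x_i^\top\beta_{H_i})=t_i+D_i,\qquad D_i=\epsilon_ir_i+u_i .
\]
Then $\E D_i=0$ and $\sigma_i^2:=\E D_i^2=r_i^2/(p_0p_1)+\E u_i^2$. By \eqref{e:sg}, $\|D_i\|_{\psi_2}\le C\sigma_i$, both unconditionally and given $H_i$. Set
\[
L=\sum_{i\in J}D_i,\qquad b=\max_{i\in J}\sigma_i,\qquad\sigma^2=\sum_{i\in J}\sigma_i^2,\qquad M_0^2=\sum_{i\in J}t_i^2 .
\]
Note that $b\le\sigma\le\sqrt N\,b$.

At the core household that attains $b$, one of the two terms of $\sigma_i^2$ is at least $b^2/2$. Hence one of $B_1$ and $B_2$, say $B$, has $\sigma_i\ge b/\sqrt2$ for all its members. Since $\E D_i^4\le C\sigma_i^4$, H\"older's inequality gives $\E\max(-D_i,0)=\E|D_i|/2\ge c\sigma_i$. The Paley--Zygmund inequality then gives a constant $c_1>0$ such that
\[
\P(D_i\le-c_1b)\ge c_1\qquad(i\in B).
\]
We retain the random set
\[
I=J\cup B',\qquad B'=\{i\in B:D_i\le-c_1b\}.
\]
It belongs to $\cI_k$, so it suffices to bound the probability that the confidence limit fails on this one set.

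\subsection{Controlling the fluctuations}

Let $\mathcal N$ be a $1/4$-net of the unit sphere in $\mathbb R^d$ with at most $9^d$ points. Then $\|y\|\le2\max_{\theta\in\mathcal N}\theta^\top y$ for every vector $y$, and $\|A\|\le2\max_{\theta\in\mathcal N}|\theta^\top A\theta|$ for every symmetric matrix $A$. Consider the centered sums $\sum_i(f_i-\E f_i)$ for the following choices of $f_i$, with $\theta\in\mathcal N$ and $h\in\{0,1\}$:
\begin{enumerate}
\item[(F1)] $\epsilon_i\theta^\top x_i$, for all $i$;
\item[(F2)] $\pm\epsilon_i(\theta^\top x_i)^2/\sqrt\kappa$, for all $i$;
\item[(F3)] $\iv\{H_i=h\}\,\theta^\top x_i\,\xi_i/(b+\sqrt\kappa M_0)$, for $i\in J$;
\item[(F4)] $-\xi_i^2/\{b(\sigma^2+M_0^2)^{1/2}\}$, for $i\in J$;
\item[(F5)] $-\iv\{i\in B'\}/\sqrt{k'}$, for $i\in B$.
\end{enumerate}
If a denominator is zero, the numerator is nonrandom and we omit that sum. Let $\Gamma$ be the maximum of zero and all these sums. Define $\Gamma_\cG$ in the same way, with the sums restricted to a fixed set $\cG$ of households.

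In every case $\E e^{\lambda(f_i-\E f_i)}\le e^{C\lambda^2s_i^2}$ for $\lambda\ge0$, with $\sum_is_i^2\le C$. Except for (F4), this follows from sub-Gaussianity, $\sum_i(\theta^\top x_i)^2=1$, and $(\theta^\top x_i)^2\le\kappa$. For (F4), write $\xi_i^2-\E\xi_i^2=(D_i^2-\sigma_i^2)+2t_iD_i$ and apply Cauchy--Schwarz. The first part is handled by the one-sided bound $\E e^{-\lambda(D_i^2-\sigma_i^2)}\le e^{\lambda^2\E D_i^4/2}$, and the second is sub-Gaussian. There are at most $7\cdot9^d$ sums. Lemma~\ref{l:mgf} and a union bound therefore give, for every $\cG$,
\begin{equation}\label{e:tail}
\P(\Gamma_\cG^2>C_1t)\le e^{-t}\qquad(t\ge\ell).
\end{equation}

Next, $\E e^{sD_i^2/b^2}\le e^{Cs}$ for $i\in J$ and $0\le s\le c$, when $b>0$. Apply this with $s=c(\theta^\top x_i)^2/\kappa$, and use Lemma~\ref{l:mgf}, Markov's inequality, and the net. This shows that
\begin{equation}\label{e:mat}
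\Big\|\sum_{i\in J}x_ix_i^\top D_i^2\Big\|\le Cb^2
\end{equation}
except with probability $9^de^{-1/\kappa}$. When $b=0$, \eqref{e:mat} is trivial. Let $\cE$ be the event that \eqref{e:mat} holds and $\Gamma^2\le10C_1\ell_N$. By \eqref{e:small} and \eqref{e:tail}, $\P(\cE^c)\le2e^{-10\ell_N}$.

\subsection{A deterministic bound}

\begin{lemma}\label{l:det}
On $\cE$, both regressions on $I$ have full rank, and
\[
\widehat T(I)-T(I)-z\widehat S(I)\le L-z\sigma+C_2b(\ell+\Gamma^2)-c_2bk .
\]
\end{lemma}

\begin{proof}
Let $\Lambda^2=\ell+\Gamma^2$ and $M^2=M_0^2+\sum_{i\in B'}\xi_i^2$. On $\cE$ we have $\Lambda^2\le C\ell_N$, and so $\sqrt\kappa\Lambda\le C\eta$. Define
\[
A_h=\frac1{p_h}\sum_{i\in I_h}x_ix_i^\top,\qquad
U_h=\sum_{i\in I}x_i-\frac1{p_h}\sum_{i\in I_h}x_i,\qquad
G_h=\sum_{i\in I_h}x_i\xi_i ,
\]
where $I_h$ is again the part of $I$ in arm $h$. We have $\iv\{H_i=1\}/p_1=1+p_0\epsilon_i$ and $\iv\{H_i=0\}/p_0=1-p_1\epsilon_i$. At most $k$ households are omitted, so (F1), (F2), and \eqref{e:small} give
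\[
\|A_h-\Id\|\le2\sqrt\kappa\Gamma+Ck\kappa\le C\eta\le\tfrac12,\qquad
\|U_h\|\le2\Gamma+Ck\sqrt\kappa\le C\Lambda .
\]
The mean of $\iv\{H_i=h\}\xi_i$ is $r_i+p_1t_i$ for $h=1$ and $p_0t_i-r_i$ for $h=0$. By \eqref{e:orth}, the core part of $G_h$ thus has mean zero. Using (F3) on $J$ and Cauchy--Schwarz on $B'$,
\[
\|G_h\|\le2\Gamma(b+\sqrt\kappa M_0)+\sqrt{k\kappa}\,M\le C(b\Lambda+\eta M).
\]

Because the constant lies in the span of the covariates, $w_i=(1+\omega_i)/p_h$ for $i\in I_h$, where $\omega_i=x_i^\top A_h^{-1}U_h$. Least squares reproduces linear functions exactly, so
\begin{align}
\widehat T(I)-T(I)&=\sum_{i\in I}D_i+\sum_hU_h^\top A_h^{-1}G_h,\label{e:id1}\\
\widehat S(I)&=\|(1+\omega)\widehat\xi\|,\qquad
\widehat\xi_i=\xi_i-p_h^{-1}x_i^\top A_h^{-1}G_h\quad(i\in I_h).\label{e:id2}
\end{align}
Here vectors are indexed by $I$ and multiplied entrywise. From \eqref{e:id1},
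\[
\widehat T(I)-T(I)\le L-c_1b|B'|+C\Lambda(b\Lambda+\eta M).
\]

For the standard error, note that $\max_i|\omega_i|\le C\eta\le1$ and
\[
\|\xi-\widehat\xi\|^2=\sum_hp_h^{-1}G_h^\top A_h^{-1}G_h\le C(b\Lambda+\eta M)^2 .
\]
Split $\xi$ into the vector equal to $D_i$ on $J$ and a remainder, which has norm $M$. By \eqref{e:mat}, $\|\omega\xi\|\le C(b\Lambda+\eta M)$. Let $Q=(\sigma^2+M^2)^{1/2}$. Then (F4) gives $\|\xi\|^2\ge Q^2-b\Gamma Q$, and so $\|\xi\|\ge Q-b\Gamma$. Therefore $\widehat S(I)\ge Q-C(b\Lambda+\eta M)$. Since $z\le\Lambda$,
\[
\widehat T(I)-T(I)-z\widehat S(I)\le L-c_1b|B'|+Cb\Lambda^2+z(\chi M-Q),\qquad\chi=C\Lambda\eta/z .
\]
By \eqref{e:small}, $\chi\le1$ when $C_0$ is large. Cauchy--Schwarz then gives
\[
Q\ge(1-\chi^2)^{1/2}\sigma+\chi M\ge\sigma-\chi^2\sigma+\chi M .
\]
Again by \eqref{e:small}, $z\chi^2\sigma\le C\Lambda^2\sigma/\sqrt N\le Cb\Lambda^2$. Finally, (F5) gives $|B'|\ge c_1k'-\sqrt{k'}\,\Gamma\ge c_1k'/2-\Gamma^2/(2c_1)$. Combining these bounds proves the lemma.
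\end{proof}

\subsection{Removing the remainder}

If $b=0$, then $L=\sigma=0$. The limit can then fail only on $\cE^c$, and $2e^{-10\ell_N}\le\bar\Phi(z)$. So assume $b>0$, and put $\delta=b/\sigma\in[N^{-1/2},1]$.

By \eqref{e:orth}, $\sum_Jr_i=0$. Hence
\[
\Var L=\sigma^2+\frac{\sum_Jr_i^2}{(N-1)p_0p_1},
\]
and the standard deviation of $L$ lies between $\sigma$ and $\sigma+b$. Apply Lemma~\ref{l:normal}(a) at $x=z+\delta$. The Normal density exceeds $e^{-3\ell}$ on $[z,z+1]$, so for some $C_3$,
\begin{equation}\label{e:slack}
\P(L>y)\le\bar\Phi(z+\delta)\le\bar\Phi(z)-\delta e^{-3\ell},\qquad y=z\sigma+C_3b\ell .
\end{equation}

The slack in \eqref{e:slack} can be as small as a multiple of $N^{-1/2}$. The tail bound \eqref{e:tail} is therefore not enough by itself. We also need a large $\Gamma$ to be unlikely to coincide with $L$ falling near $y$.

\begin{lemma}\label{l:split}
There is an event $\cE'$ of probability at least $1-e^{-10\ell_N}$ such that, for every $t\ge\ell$ and every interval $\mathcal W$ of length $|\mathcal W|\ge b$,
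\[
\P(\Gamma^2>4C_1t,\ L\in\mathcal W,\ \cE')\le Ce^{-t}|\mathcal W|/\sigma .
\]
\end{lemma}

\begin{proof}
For $\delta>1/6$ this follows from \eqref{e:tail}. Otherwise $N\ge36$, and there is a partition of the households into two groups such that each group $\cG$ satisfies
\[
|\cG|\ge N/3,\qquad\sum_{\cG\cap J}\sigma_i^2\ge\sigma^2/3,\qquad\Big|\sum_{\cG\cap J}r_i\Big|\le\sigma .
\]
Indeed, for a partition by fair coin flips, Chebyshev's inequality bounds the three failure probabilities by $9/N$, $9\delta^2$, and $1/16$. These sum to less than one. Fix such a partition $\cG_1,\cG_2$.

Let $\cE'$ be the event that both groups have treated fraction in $[\rho/2,1-\rho/2]$. By Lemma~\ref{l:mgf}, Hoeffding's lemma, and \eqref{e:small}, it fails with probability at most $4e^{-cN}\le e^{-10\ell_N}$. It is determined by the assignments in either group alone.

Condition on all assignments in $\cG_1$, and suppose $\cE'$ holds. Then $\cG_2$ is itself a two-stage experiment with a completely randomized first stage. By the variance formula for simple random sampling, the conditional variance of $L$ is at least
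\[
\frac\rho2\bigg\{\sum_{\cG_2\cap J}\sigma_i^2-\frac{(\sum_{\cG_2\cap J}r_i)^2}{p_0p_1|\cG_2|}\bigg\}\ge c\sigma^2,
\]
because $N\ge C_0$ is large. Lemma~\ref{l:normal}(b) thus bounds the conditional probability of $L\in\mathcal W$ by $C|\mathcal W|/\sigma$. Since $\Gamma_{\cG_1}$ depends only on the assignments in $\cG_1$, \eqref{e:tail} gives
\[
\P(\Gamma_{\cG_1}^2>C_1t,\ L\in\mathcal W,\ \cE')\le Ce^{-t}|\mathcal W|/\sigma .
\]
The same holds for $\cG_2$, and $\Gamma\le\Gamma_{\cG_1}+\Gamma_{\cG_2}$.
\end{proof}

For each integer $j\ge\ell$, define the event
\[
\mathcal R_j=\{\Gamma^2>4C_1j,\ \ y-4C_1C_2(j+1)b\le L\le y\}\cap\cE' .
\]
Lemma~\ref{l:split} gives $\P(\mathcal R_j)\le C\delta(j+1)e^{-j}$. Hence there is an integer $j_0\in[\ell,C\ell]$ with $\sum_{j\ge j_0}\P(\mathcal R_j)\le\delta e^{-3\ell}/2$. Choose $C_0$ large enough that
\[
c_2k\ge(C_2+C_3)\ell+4C_1C_2j_0 .
\]
Suppose the confidence limit fails on $I$ and that $\cE\cap\cE'$ holds. By Lemma~\ref{l:det}, $L>y-C_2b(\Gamma^2-4C_1j_0)$. So either $L>y$, or $\mathcal R_j$ occurs for the $j\ge j_0$ with $4C_1j<\Gamma^2\le4C_1(j+1)$. By \eqref{e:slack}, the probability of failure is at most
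\[
\bar\Phi(z)-\delta e^{-3\ell}+\tfrac12\delta e^{-3\ell}+3e^{-10\ell_N}\le\bar\Phi(z).
\]
This proves \eqref{e:main} under \eqref{e:lev}.

It remains to remove \eqref{e:lev} when $d=1$, where $\kappa=1/N$. Take $C_\rho=144C_0^2$ and $k_0=\lceil C_0\ell\rceil\le3C_0z^2$. If $N\ge144C_0^2z^2$, then \eqref{e:lev} holds for $k_0$, because $\log N\le\frac34\sqrt N$. The result follows since $\cI_{k_0}\subseteq\cI_k$. Otherwise $N<k$, so $\cI_k$ contains a set with a single household, whose confidence limits are infinite. \qed

\section{Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{p:cost}]
Let $I\in\cI_k$, and write $\widehat T$ and $\widehat S$ for the full-sample values. Each arm of $I$ has at least $3\rho N/4$ households, so each arm mean moves by at most $CkR/N$. Hence $\widehat T(I)\ge\widehat T-CkR$. Deletion cannot increase a within-arm sum of squares, so $\widehat S(I)\le(1+Ck/N)\widehat S$. Also $\widehat S\le CR\sqrt N$ and $z\le\sqrt N$. Therefore
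\[
\widehat T(I)-z\widehat S(I)\ge N\widehat\tau_0^--CkR .
\]
Dividing by $v(I)\in[N-kv_{\max},N]$ gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:bs}]
Set all potential outcomes to zero, except that in each of $k+1$ households one designated treated assignment gives every member the outcome $-a$. By Jensen's inequality, the probability that no designated assignment is drawn is at least
\[
(1-1/m)^{p_1(k+1)}\ge\exp\{-p_1(k+1)/(m-1)\}.
\]
On that event the data do not depend on $a$, while $\tau_k^+\to-\infty$ as $a\to\infty$. The displayed probability must therefore be at most $\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cov}]
Take $v_i=1$. Identities \eqref{e:id1} and \eqref{e:id2} hold for any set $I$ with invertible $A_h$ and for any reference coefficients. We use them with $\beta_0=\beta_1=0$, so that $\xi_i=\epsilon_iY_i$ and $D_i=\xi_i-\tau_i$. Since $\widehat\xi$ is a residual vector, $\|\widehat\xi\|\le\|\xi\|$.

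In both examples the outcomes are bounded, the covariates are orthonormal with first coordinate $N^{-1/2}$, and $k\sqrt\kappa\to0$. Deletion thus changes $A_h$, $U_h$, and $G_h$ by $O(k\sqrt\kappa)$. The net argument behind \eqref{e:tail} shows that, with probability $1-O(1/N)$ and uniformly over $I\in\cI_k$,
\begin{equation}\label{e:ex}
\|U_h\|+\|G_h\|=O\big(\sqrt{d+\log N}\big),\qquad\|A_h-\Id\|=O\big(\sqrt{\kappa(d+\log N)}\big).
\end{equation}
Here we use that the full-sample mean of $G_h$ is zero in (a) and $o(1)$ in (b). Replacing HC0 by HC2 multiplies the $i$th term of $\widehat S^2$ by $1+O(\|x_i\|^2)$, which does not affect the bounds below.

\emph{(a)} Let $g$ be a large multiple of six. Put $d=\lceil g^{1/4}\rceil$, $N=2(d-1)g$, and $p_1=2/3$. Half of the households form $d-1$ blocks of size $g$ and have outcome $1$ in both arms. The others have outcome $-1$ in both arms. Each block has its own covariate, equal to $g^{-1/2}$ on half of the block, $-g^{-1/2}$ on the other half, and zero elsewhere. Then $\kappa\asymp N^{-4/5}$, so \eqref{e:lev} holds as claimed for large $N$.

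Let $V=\sum_i\epsilon_ix_i$ and $V'=\sum_i\epsilon_ix_iY_i$. On the full sample,
\[
U_1=-p_0V,\qquad U_0=p_1V,\qquad G_1=p_0V',\qquad G_0=p_1V' .
\]
The first coordinate of $V$ is zero and the others agree with those of $V'$. By \eqref{e:ex},
\[
\sum_hU_h^\top A_h^{-1}G_h=(p_1^2-p_0^2)\|V\|^2+o(d)=\|V\|^2/3+o(d).
\]
Under independent Bernoulli assignment, the block coordinates of $V$ are independent, with variance $9/2$ and bounded fourth moments. Their squares therefore sum to less than $d$ with probability at most $e^{-cd}$. Conditioning on the number treated multiplies this by at most $N+1$. So $\|V\|^2\ge d$ with probability $1-O(1/N)$.

Let $L=\sum_i\xi_i$ and $\sigma^2=\sum_i\xi_i^2=9N/2$, with both sums over all households. Since $|\xi_i|\le3$,
\[
\widehat S(I)\le\|\widehat\xi\|+\|\omega\xi\|+\|\xi-\widehat\xi\|\le\sigma+O(\sqrt d).
\]
For $k\le d/20$ and large $N$, it follows that every $I\in\cI_k$ has
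\[
\widehat T(I)-z\widehat S(I)\ge L-3k+d/3-z\sigma-o(d)\ge L-z\sigma+d/6 .
\]
By Lemma~\ref{l:normal}(b), the left side of \eqref{e:main} is at least $\bar\Phi(z)+(cd-C)/\sqrt N$, where $c$ now depends on $z$. This exceeds $\bar\Phi(z)$ for large $N$.

\emph{(b)} Let $p_1=1/2$, with $N$ even. A block of even size $g\asymp N^\gamma$ has a covariate as in (a), and its households have outcome $-a$ under treatment and $a$ under control. Here $a$ is a constant chosen below. The remaining households have no effect; half have outcome $1$ and half have outcome $-1$. On the block, $\xi_i=-2a$ and $D_i=0$. Let $L$ be the sum of $\xi_i$ outside the block, and let $V=\sum_i\epsilon_ix_{i2}$.

The first coordinate of $U_h$ is $O(k/\sqrt N)$. Up to $O(g^{-1/2})$, the second coordinates of $U_1,U_0,G_1,G_0$ are $-V/2$, $V/2$, $-aV/2$, and $aV/2$. By \eqref{e:id1} and \eqref{e:ex},
\[
\widehat T(I)-T(I)\ge L-2k+aV^2/2-o(1).
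\]
Outside the block, $\omega_i=o(N^{-1/2})$. Inside it, $|\omega_i|\le1$ and $\sum\widehat\xi_i^{\,2}=O(g)$. Hence $\widehat S(I)^2\le4N+o(\sqrt N)$, and so $\widehat S(I)\le2\sqrt N+o(1)$. Apart from an event of probability $O(1/N)$, the limit therefore fails on every $I\in\cI_k$ whenever
\[
L>2z\sqrt N+2k+1-aV^2/2 .
\]
Given the assignments in the block, $L$ has mean zero and variance $4N+O(g)$, and Lemma~\ref{l:normal}(b) applies to it. Also $\P(|V|\ge1)\ge c$ by the Paley--Zygmund inequality. The left side of \eqref{e:main} is thus at least
\[
\bar\Phi(z)+\{ca-C(k+1)\}/\sqrt N-o(N^{-1/2}),
\]
where $c$ and $C$ depend only on $z$. Choosing $a>C(k+1)/c$ completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{bs} Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27, 1115--1122.
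\bibitem{bf} Basse, G. and A. Feller (2018). Analyzing two-stage experiments in the presence of interference. \emph{Journal of the American Statistical Association} 113, 41--55. arXiv:1608.06805.
\bibitem{bgm} Broderick, T., R. Giordano, and R. Meager (2020). An automatic finite-sample robustness metric: When can dropping a little data make a big difference? arXiv:2011.14999.
\bibitem{cdlm} Caughey, D., A. Dafoe, X. Li, and L. Miratrix (2023). Randomisation inference beyond the sharp null: Bounded null hypotheses and quantiles of individual treatment effects. \emph{Journal of the Royal Statistical Society B} 85, 1471--1491.
\bibitem{ckw} Chen, X., J. W. Kiesel, and J. R. Woody (2026). Studentized inference in randomized experiments when a few units dominate the outcome variation. arXiv:2611.03561.
\bibitem{djs} D\"oring, H., S. Jansen, and K. Schubert (2022). The method of cumulants for the normal approximation. \emph{Probability Surveys} 19, 185--270. Theorem numbers refer to arXiv:2102.01459.
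\bibitem{fr} Freedman, D. A. (2008). On regression adjustments to experimental data. \emph{Advances in Applied Mathematics} 40, 180--193.
\bibitem{fd} Freidling, T. (2026). Randomization inference with concentration inequalities. arXiv:2609.18586.
\bibitem{hh} Hudgens, M. G. and M. E. Halloran (2008). Toward causal inference with interference. \emph{Journal of the American Statistical Association} 103, 832--842.
\bibitem{jp} Joag-Dev, K. and F. Proschan (1983). Negative association of random variables with applications. \emph{Annals of Statistics} 11, 286--295.
\bibitem{ka} Ke, T. and M. Avella Medina (2026). The threshold breakdown point. arXiv:2605.04317.
\bibitem{ld} Lei, L. and P. Ding (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika} 108, 815--828.
\bibitem{lid} Li, X. and P. Ding (2017). General forms of finite population central limit theorems with applications to causal inference. \emph{Journal of the American Statistical Association} 112, 1759--1769.
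\bibitem{lin} Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. \emph{Annals of Applied Statistics} 7, 295--318.
\bibitem{lh} Liu, L. and M. G. Hudgens (2014). Large sample randomization inference of causal effects in the presence of interference. \emph{Journal of the American Statistical Association} 109, 288--301.
\bibitem{oor} Oliveira, R. I., P. Orenstein, and Z. F. Rico (2025). Finite-sample properties of the trimmed mean. arXiv:2501.03694.
\bibitem{rh} Rigdon, J. and M. G. Hudgens (2015). Exact confidence intervals in the presence of interference. \emph{Statistics \& Probability Letters} 105, 130--135.
\bibitem{ro} Rousseeuw, P. J. (1984). Least median of squares regression. \emph{Journal of the American Statistical Association} 79, 871--880.
\bibitem{sa} Sandoval, R. J., S. Balakrishnan, A. Feller, M. I. Jordan, and I. Waudby-Smith (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.
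\bibitem{shd} Shi, L. and P. Ding (2022). Berry--Esseen bounds for design-based causal inference with possibly diverging treatment levels and varying group sizes. arXiv:2209.12345.
\bibitem{sd} Su, F. and P. Ding (2021). Model-assisted analyses of cluster-randomized experiments. \emph{Journal of the Royal Statistical Society B} 83, 994--1015.
\bibitem{tv} Tchetgen Tchetgen, E. J. and T. J. VanderWeele (2012). On causal inference in the presence of interference. \emph{Statistical Methods in Medical Research} 21, 55--75.
\bibitem{ve} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem{yo} Young, A. (2019). Channeling Fisher: Randomization tests and the statistical insignificance of seemingly significant experimental results. \emph{Quarterly Journal of Economics} 134, 557--598.
\end{thebibliography}

\end{document}
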